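\documentclass[3p,12pt,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\ii{{\rm i}}
\def\ee{{\rm e}}
\def\one{{\bf 1}}
\def\diag{\mathop{\rm diag}\nolimits}
\def\adj{\mathop{\rm adj}\nolimits}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newproof{pf}{Proof}
\newproof{pfa}{Proof of Theorem \ref{thm:main}}
\newproof{pfb}{Proof of Theorem \ref{thm:sym}}

\journal{}

\begin{document}
\begin{frontmatter}
\title{Minimal determinantal representations of bivariate polynomials with bounded norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every complex bivariate polynomial $p$ of degree $n$ with $p(0,0)=1$, square-free or not, we construct $n\times n$ matrices $B$ and $C$ such that $\det(I+xB+yC)=p(x,y)$, $\|B\|\le 80/r$, and $\|C\|\le 36/r$. Here $r$ is the radius of the largest open bidisk about the origin in which $p$ has no zeros. The order is minimal and, whatever the degree, $\|B\|+\|C\|$ is within a factor $116$ of the best value possible with matrices of any order. The algorithm is deterministic. In exact arithmetic it needs the roots of $n+2$ univariate polynomials and ${\cal O}(n^4)$ further operations. We also prove, without an efficient algorithm, that every bivariate polynomial of degree $n$ has a complex symmetric representation of order $n$ whose determinant has a normwise condition number bounded by a polynomial in $n$.
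\end{abstract}
\end{frontmatter}

\section{Introduction}
Let
\[
p(x,y)=\sum_{i+j\le n}p_{ij}\,x^iy^j
\]
be a polynomial with complex coefficients and total degree $n\ge1$. A \emph{determinantal representation} of $p$ of order $m$ is an identity
\begin{equation}\label{eq:detr}
\det(A+xB+yC)=p(x,y),\qquad A,B,C\in\CC^{m\times m}.
\end{equation}
Necessarily $m\ge n$. By a theorem that goes back to Dixon \cite{Dixon}, the minimal order $m=n$ is always attained, even with symmetric matrices; see \cite[Remark 4.4]{Beauville} for singular curves.

Such representations turn a system of two bivariate polynomials into a two-parameter eigenvalue problem \cite{PH}. With this application in mind, Plestenjak \cite{Plestenjak} gave a simple algorithm for a representation of order $n$. It requires $p$ to be square-free and in suitable coordinates, and other polynomials have to be factorized first. The algorithm divides by differences of roots of a univariate polynomial and comes with no bound on its output. In the experiments of \cite{Plestenjak} the method becomes unreliable from degree $11$ on.

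We give a construction that needs neither square-freeness nor generic coordinates, and whose output has optimal norm up to an absolute constant. To measure the output, assume that $p(0,0)=1$ and $A=I$. Let $\|\cdot\|$ be the spectral norm and let
\[
r(p):=\min\{\max(|x|,|y|):\ p(x,y)=0\}
\]
be the \emph{stability radius} of $p$. Since $I+xB+yC$ is singular at each zero of $p$, every such representation, of any order, satisfies
\begin{equation}\label{eq:lower}
\|B\|+\|C\|\ge 1/r(p).
\end{equation}

\begin{thm}\label{thm:main}
Let $p\in\CC[x,y]$ have degree $n\ge1$ and let $p(0,0)=1$. There exist lower Hessenberg matrices $B,C\in\CC^{n\times n}$ such that
\[
\det(I+xB+yC)=p(x,y),\qquad \|B\|\le\frac{80}{r(p)},\qquad \|C\|\le\frac{36}{r(p)}.
\]
Algorithm \ref{alg:main} computes them deterministically from the roots of $n+2$ univariate polynomials of degree $n$ with ${\cal O}(n^4)$ further operations.
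\end{thm}

Operations are exact arithmetic operations, comparisons, and square roots of real numbers. A translation and a scaling achieve $p(0,0)=1$, so we obtain a minimal representation \eqref{eq:detr} of every polynomial.

Our second result concerns symmetry and sensitivity. Let $p_h(x,y,z)=z^np(x/z,y/z)$, let $M=zA+xB+yC$ be a representation of order $n$, and let $\|\cdot\|_S$ denote the maximum of the norm over the unit sphere of $\CC^3$. We set
\[
\kappa(M):=\|M\|_S\,\|\adj M\|_S/\|p_h\|_S .
\]
By Jacobi's formula, a relative perturbation of $M$ of size $\varepsilon$ causes, to first order, a relative perturbation of $p_h$ of size at most $n\kappa(M)\varepsilon$.

\begin{thm}\label{thm:sym}
Every $p\in\CC[x,y]$ of degree $n\ge1$ has a determinantal representation $M$ with complex symmetric matrices of order $n$ such that $\kappa(M)\le 3\cdot10^4\,n^{12}$.
\end{thm}

Theorem \ref{thm:sym} is an existence result, and its matrices are different from those of Theorem \ref{thm:main}.

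Section \ref{sec:over} compares the two theorems with earlier work. In Section \ref{sec:pre} we select lines and points on the curve $p=0$. Section \ref{sec:rep} builds a representation from these data and Section \ref{sec:norm} bounds its norm. Symmetric representations are treated in Section \ref{sec:sym}, and Section \ref{sec:conc} lists what remains open.

\section{Overview of related results}\label{sec:over}

Elementary constructions of minimal representations go back to Dickson \cite{Dickson}. Among numerical constructions, the closest to ours are \cite{Plestenjak} and the method of Buckley and Plestenjak \cite{BP}, which handles all polynomials of degree $n\le5$. The uniform representations of Boralevi et al.\ \cite{Uniform} handle all polynomials of any degree, but their order is $2n-1$.

The relation between norms and the stability radius is studied in \cite{GKW}. Extending work of Kummert \cite{Kummert}, Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov, and Woerdeman \cite{GKVW} proved that a polynomial of bidegree $(n_1,n_2)$ with $p(0,0)=1$ and $r(p)\ge1$ equals $\det(I-K\diag(xI_{n_1},yI_{n_2}))$ for a contraction $K$. For a generic polynomial of degree $n$ this representation has order $2n$. Theorem \ref{thm:main} reduces the order to $n$ and loses only an absolute constant in the norm.

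For order $n$, the norms are controlled when positivity is available. This is the case for real zero polynomials \cite{HV} and for polynomials without zeros in the product of two upper half-planes \cite{Knese}. For arbitrary polynomials one can use the theorem of Charbonnel and Moreau \cite{CM} that the nilpotent bicone is a complete intersection. It implies that the map $(B,C)\mapsto\det(I+xB+yC)$ is open, and hence gives a bound $K_n/r(p)$ with an unspecified constant for each $n$. We know of no earlier bound on the growth of $K_n$, nor of a polynomial bound on $\kappa$ for all curves.

Several of our tools are classical. We take $j$ points on the $j$th of several lines, which is the Berzolari--Radon configuration from bivariate interpolation \cite{Radon}. We select the points by the rounding method of Beck and Fiala \cite{BF}, and we control small divisors with an identity used by Hardy and Littlewood \cite{HL}. Obtaining a pencil from a Birkhoff factorization is the dressing method of integrable systems \cite{ZS}. In Section \ref{sec:sym} we use the description of representations by Szeg\H{o} kernels due to Ball and Vinnikov \cite{BV}, see also \cite{HV}; our contribution there is the estimate.

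\section{Preliminary transformations and selection of roots}\label{sec:pre}

A polynomial of degree $n$ is nonzero at some point of $\{0,\ldots,n\}^2$. We move this point to the origin and divide by the value there, which can later be restored in one row of the pencil. So we assume that $p(0,0)=1$. We use the lines $x=0$ and $\ell_j=0$, where
\[
\ell_j:=y-\omega_jx,\qquad \omega_j:=q^j\quad(j=0,\ldots,n),\qquad q:=\ee^{2\pi\ii\alpha},\qquad \alpha:=\tfrac12(\sqrt5-1).
\]
They do not depend on $p$, and they are well separated in the following sense.

\begin{lem}\label{lem:q}
For $0\le t<1$ we have
\[
\sum_{d\ge0}\frac{t^d}{\prod_{k=1}^d|1-q^k|}\le\exp\Big(\frac{5t}{9(1-t)}\Big).
\]
\end{lem}
\begin{pf}
For $k\ge1$ let $m$ be the integer nearest to $k\alpha$ and let $\epsilon=|m-k\alpha|$. The integer $m^2+mk-k^2=(m-k\alpha)(m-k\alpha+k\sqrt5)$ is nonzero, so $1\le(k\epsilon)^2+\sqrt5\,k\epsilon$ and $k\epsilon>3/8$. By the concavity of the sine,
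\[
|1-q^k|=2\sin\pi\epsilon\ge\frac2k\sin\frac{3\pi}8>\frac9{5k}.
\]
As formal power series,
\[
\sum_{d\ge0}\frac{t^d}{\prod_{k=1}^d(1-q^k)}=\exp\sum_{k\ge1}\frac{t^k}{k(1-q^k)},
\]
because both sides have constant term $1$ and satisfy $\varphi(qt)=(1-t)\varphi(t)$. The coefficients on the right are bounded in modulus by those of $\exp(\frac59\sum_{k\ge1}t^k)$. \qed
\end{pf}

We factorize $p$ on each line,
\begin{equation}\label{eq:roots}
p(x,\omega_jx)=\prod_{m=1}^n(1-\zeta_{jm}x)\quad(j=0,\ldots,n),\qquad
p(0,y)=\prod_{m=1}^n(1-\zeta_{\infty m}y).
\end{equation}
The numbers $\zeta$ are the roots of $n+2$ monic polynomials of degree $n$, and they may be zero or multiple. Let $\sigma$ be the largest of their moduli. Clearly $\sigma\le1/r(p)$. Also $\sigma>0$, since otherwise $p-1$ would vanish on $n+2$ lines. We replace $p$ by $p(x/\sigma,y/\sigma)$, after which all $\zeta$ lie in the closed unit disk.

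On the $j$th line we need $j$ roots that are distributed like all $n$ roots.

\begin{lem}\label{lem:round}
Let $|\zeta_1|,\ldots,|\zeta_n|\le1$ and $j\in\{0,\ldots,n\}$. With ${\cal O}(n^3)$ operations one can find a set $S\subseteq\{1,\ldots,n\}$ with $j$ elements such that
\[
\Big|\sum_{m\in S}\zeta_m^k-\frac jn\sum_{m=1}^n\zeta_m^k\Big|\le2k\qquad\text{for all }k\ge1.
\]
\end{lem}
\begin{pf}
Start with weights $w_m=j/n$ and call $m$ active if $0<w_m<1$. Suppose that there are $\mu\ge2$ active indices. For a real vector $d$ supported on them, the conditions
\[
\sum_m d_m\zeta_m^k=0,\qquad k=0,\ldots,\lfloor\mu/2\rfloor-1,
\]
are at most $\mu-1$ real linear equations. Move $w$ along a nonzero solution until an active weight reaches $0$ or $1$, and repeat. The sum of the weights remains the integer $j$, so $\mu=1$ never occurs. After at most $n$ steps, $w$ is the indicator vector of a set $S$ with $j$ elements.

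The sum $\sum_mw_m\zeta_m^k$ does not change as long as $\mu\ge2k+2$. Consider the first moment when $\mu\le2k+1$, and suppose that $a$ of the active weights end at $1$ and $b$ of them at $0$. The total increase of the former equals the total decrease of the latter, so both are at most $\min(a,b)\le k$. This gives the bound $2k$.

The matrix of the linear system only loses rows and columns. All solutions $d$ are therefore obtained from one full QR factorization and ${\cal O}(n)$ updates, each of cost ${\cal O}(n^2)$ \cite[Section 6.5]{GVL}. \qed
\end{pf}

Let $S_j$ be the set obtained for $\zeta_{j1},\ldots,\zeta_{jn}$ and $j$. Let $u:=p^{1/n}\in\CC[[x,y]]$, with $u(0,0)=1$, and put
\begin{equation}\label{eq:series}
u_j(x):=u(x,\omega_jx),\quad v(y):=u(0,y),\quad
f_j(x):=\prod_{m\in S_j}(1-\zeta_{jm}x),\quad E_j:=f_j/u_j^{\,j}.
\end{equation}
These functions are holomorphic in the unit disk and equal to $1$ at the origin, and $E_n=1$. By Lemma \ref{lem:round}, the Taylor coefficients of $\log E_j$ have modulus at most $2$. Together with \eqref{eq:roots} this gives, for $|x|,|y|<1$,
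\begin{equation}\label{eq:est}
|\log E_j(x)|\le\frac{2|x|}{1-|x|},\qquad |u_j(x)|\le1+|x|,\qquad 1-|y|\le|v(y)|\le1+|y|.
\end{equation}

\section{Determinantal representation for an arbitrary polynomial}\label{sec:rep}

We first describe the construction, then prove that it is correct, and finally state it as an algorithm with an example. The identities in this section hold for any distinct $\omega_0,\ldots,\omega_n$ and any sets $S_j$ with $j$ elements. The particular choices above matter only for the norms.

We work with formal Laurent series in $x$ and with the subrings ${\cal P}=\CC[[x]]$ and ${\cal Q}=\CC[x^{-1}]$, whose intersection is $\CC$. The coefficient of $x^k$ in $\varphi$ is denoted by $[x^k]\varphi$. Rows and columns are numbered from $0$. In order $n+1$, we write $e_0,\ldots,e_n$ for the unit vectors, $\one$ for their sum, $J$ for the matrix with ones on the first subdiagonal, and $\Omega=\diag(\omega_0,\ldots,\omega_n)$. The $n\times n$ matrix obtained from $X$ by deleting row $0$ and column $n$ is denoted by $X^\flat$.

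Let $G$ be the unit lower triangular matrix with entries
\begin{equation}\label{eq:G}
G_{ij}:=\frac{E_i}{E_j}\cdot\frac{(u_j/x)^{i-j}}{\prod_{m=j+1}^i(\omega_j-\omega_m)},\qquad 0\le j\le i\le n.
\end{equation}
We define unit lower triangular matrices $H$ and $V$ row by row. For $j=i-1,\ldots,0$ we split
\begin{equation}\label{eq:rec}
\sum_{m=j+1}^iH_{im}G_{mj}=V_{ij}-H_{ij},\qquad V_{ij}\in{\cal Q},\quad H_{ij}\in x{\cal P}.
\end{equation}
Then $HG=V$ and $H(0)=I$. Let
\begin{equation}\label{eq:T}
W:=[x^0]V,\qquad T:=W\Omega W^{-1}.
\end{equation}
The line $x=0$ contributes a vector $c=(c_0,\ldots,c_n)^T$ and a series $\tau(s)=\sum_{k\ge1}\tau_ks^k$, where
\begin{equation}\label{eq:ctau}
c_i:=[y^i]v^i,\qquad \tau_k:=\tfrac1k[y^{k-1}]v^k.
\end{equation}
By Lagrange's inversion formula, $y=\tau(s)$ is the inverse of $s=y/v(y)$. Our pencil is $A_0+xB_0+yC_0$ with
\begin{equation}\label{eq:ABC}
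A_0:=\tau(J)^\flat,\qquad B_0:=(T-\omega_0ce_0^T)^\flat,\qquad C_0:=(ce_0^T-I)^\flat.
\end{equation}
The matrix $A_0$ is unit lower triangular and Toeplitz, and $B_0$ and $C_0$ are lower Hessenberg.

For the proof we need the invertible lower triangular matrix $\Psi$ with entries
\[
\Psi_{ij}:=\frac{u_j^{\,i}}{x^i\prod_{0\le m\le i,\,m\ne j}(\omega_j-\omega_m)},\qquad 0\le j\le i\le n.
\]

\begin{lem}\label{lem:psi}
The vector $\Psi\one$ and the matrix $Z:=\Psi\,x\Omega\,\Psi^{-1}$ have entries in ${\cal P}$. Their constant terms are $c$ and $\tau(J)$, respectively.
\end{lem}
\begin{pf}
For $\varphi\in\CC[[x,y]]$ let $R_i(\varphi)$ be the row vector whose $j$th entry is
\[
\frac{\varphi(x,\omega_jx)}{x^i\prod_{0\le m\le i,\,m\ne j}(\omega_j-\omega_m)}
\]
for $j\le i$ and zero for $i<j\le n$, and let $R_{-1}=0$. Row $i$ of $\Psi$ is $R_i(u^i)$. The map $R_i$ is ${\cal P}$-linear and satisfies
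\[
R_i(\ell_i\varphi)=R_{i-1}(\varphi),\qquad R_i(y\varphi)=R_i(\varphi)\,x\Omega.
\]
The sum $R_i(y^k)\one$ is $x^{k-i}$ times the divided difference of $t^k$ at $\omega_0,\ldots,\omega_i$, which is $0$ for $k<i$ and $1$ for $k=i$. Hence $R_i(\varphi)\one$ lies in ${\cal P}$ and has constant term $[y^i]\varphi(0,y)$. This proves the claim for $\Psi\one$.

As $u$ is invertible, each $\varphi$ can be written as $\varphi(x,\omega_mx)+(\ell_m/u)\varphi_1$ with $\varphi_1\in\CC[[x,y]]$. Starting from $\varphi=y$ and taking $m=i,i-1,\ldots,0$ in turn, we obtain
\begin{equation}\label{eq:newton}
y=\sum_{k=0}^iz_{i,i-k}\,\frac{\ell_i\cdots\ell_{i-k+1}}{u^k}+\ell_i\cdots\ell_0\,\psi,\qquad z_{ij}\in{\cal P},\quad\psi\in\CC[[x,y]].
\end{equation}
Multiplying by $u^i$ and applying $R_i$ gives $R_i(u^i)\,x\Omega=\sum_{j\le i}z_{ij}R_j(u^j)$. So $Z$ is lower triangular with entries $z_{ij}$. At $x=0$, equation \eqref{eq:newton} reads $y\equiv\sum_kz_{i,i-k}(0)(y/v)^k$ modulo $y^{i+1}$. The substitution $y=\tau(s)$ shows that $z_{i,i-k}(0)=\tau_k$, where $\tau_0=0$. \qed
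\end{pf}

\begin{thm}\label{thm:det}
The matrices \eqref{eq:ABC} satisfy $\det(A_0+xB_0+yC_0)=p(x,y)$.
\end{thm}
\begin{pf}
Let $E=\diag(E_j)$ and $D=\diag(D_j)$, where $D_j=x^{-j}f_j/\prod_{m<j}(\omega_j-\omega_m)$. Since $\deg f_j\le j$, we have $D_j\in{\cal Q}$. From \eqref{eq:G} we get $GD=E\Psi$, and so
\begin{equation}\label{eq:key}
VD=HE\Psi .
\end{equation}
The matrices $V^{\pm1}$ have entries in ${\cal Q}$ and constant terms $W^{\pm1}$. The matrices $(HE)^{\pm1}$ have entries in ${\cal P}$ and constant term $I$. By \eqref{eq:key},
\[
Y:=V\,x\Omega\,V^{-1}=(HE)Z(HE)^{-1}.
\]
The first expression contains no power of $x$ above the first, and by Lemma \ref{lem:psi} the second contains no negative power. Reading off the two remaining coefficients gives $Y=\tau(J)+xT$. Likewise, the entries of $VD\one=HE\Psi\one$ lie in ${\cal Q}\cap{\cal P}$, so $VD\one=c$.

Since $E_n=1$, the entry $G_{nj}$ is a constant multiple of $x^{j-n}p(x,\omega_jx)/f_j$. The quotient $p(x,\omega_jx)/f_j$ is a polynomial of degree at most $n-j$, so $G_{nj}\in{\cal Q}$. By \eqref{eq:rec} the last row of $H$ is $e_n^T$, and by \eqref{eq:key} the matrices $VD$ and $\Psi$ have the same last row. Therefore
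\[
e_n^T(yI-Y)^{-1}c=e_n^TVD(yI-x\Omega)^{-1}\one=\sum_{j=0}^n\frac{\Psi_{nj}}{\ell_j}=\frac{p(x,y)}{\ell_0\cdots\ell_n},
\]
where the last step is the partial fraction expansion in $y$.

We have $\det(yI-Y)=\ell_0\cdots\ell_n$. By Cramer's rule, $p$ is the determinant of $yI-Y$ with its last column replaced by $c$. Row $0$ of this matrix is $(\ell_0,0,\ldots,0,1)$. We subtract $\ell_0$ times the last column from column $0$ and expand along row $0$ to get
\[
p=(-1)^n\det\big(yI-Y-\ell_0ce_0^T\big)^\flat=\det(A_0+xB_0+yC_0).\quad\qed
\]
\end{pf}

\begin{alg}\label{alg:main}\rm
The input is a polynomial $p$ of degree $n\ge1$ with $p(0,0)=1$. The output is a pair of $n\times n$ matrices with $\det(I+xB+yC)=p(x,y)$.
\begin{enumerate}
\item Compute the roots in \eqref{eq:roots} and their largest modulus $\sigma$. Divide the roots by $\sigma$ and replace $p$ by $p(x/\sigma,y/\sigma)$.
\item For $j=0,\ldots,n$ select $S_j$ as in Lemma \ref{lem:round}.
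\item Compute each $G_{ij}$ from \eqref{eq:series} and \eqref{eq:G} up to the term $x^j$.
\item For $i=1,\ldots,n$ and $j=i-1,\ldots,0$ use \eqref{eq:rec} to compute $W_{ij}$ and the terms of $H_{ij}$ up to $x^j$.
\item Form $A_0$, $B_0$, and $C_0$ from \eqref{eq:T}--\eqref{eq:ABC}.
\item With $\rho=1/32$ and $\Delta=\diag(1,\rho,\ldots,\rho^{n-1})$, return
\[
B=\sigma\,\Delta A_0^{-1}B_0\Delta^{-1},\qquad C=\sigma\,\Delta A_0^{-1}C_0\Delta^{-1}.
\]
\end{enumerate}
\end{alg}

\begin{rem}\label{rem:cost}\rm
The truncations cause no error. Indeed, $G_{mj}$ has a pole of order at most $m-j$, so the terms of $H_{im}G_{mj}$ up to $x^j$ involve $H_{im}$ only up to $x^m$ and $G_{mj}$ only up to $x^j$. Each truncated series has at most $n+1$ terms. The usual recurrences for products and powers of series give each $G_{ij}$ in ${\cal O}(n^2)$ operations. In step 4 we apply a discrete Fourier transform of length ${\cal O}(n)$ once to each of the ${\cal O}(n^2)$ series, and its inverse once to each sum. Each of the ${\cal O}(n^3)$ products then costs ${\cal O}(n)$. Thus steps 2--4 take ${\cal O}(n^4)$ operations, and steps 5 and 6 take ${\cal O}(n^3)$. The algorithm never divides by a difference of roots in \eqref{eq:G}--\eqref{eq:ABC}.
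\end{rem}

\begin{exm}\rm
We illustrate Theorem \ref{thm:det} on $p=(1+3x)^2(1+3y)$, which is not square-free. To keep the numbers rational we omit the scaling and take $(\omega_0,\ldots,\omega_3)=(0,1,-1,2)$, $f_1=1+3x$, and $f_2=1-9x^2$. Then $E_1=1$, $E_2=1-2x+2x^2+\cdots$, and
\[
G_{10}=-x^{-1}-2+\cdots,\quad G_{21}=\tfrac12x^{-1}+\tfrac12-2x+\cdots,\quad G_{20}=-x^{-2}-2x^{-1}+4+\cdots.
\]
Thus $H_{21}=2x+\cdots$ and $W_{20}=[x^0](G_{20}+H_{21}G_{10})=2$. Altogether,
\[
W=\begin{bmatrix}1\\-2&1\\2&\frac12&1\\0&-\frac92&-1&1\end{bmatrix},\qquad
T=\begin{bmatrix}0\\2&1\\4&1&-1\\0&3&3&2\end{bmatrix}.
\]
From $v=(1+3y)^{1/3}$ we get $c=(1,1,-1,0)^T$ and $(\tau_1,\tau_2,\tau_3)=(1,1,0)$. The result is
\[
p(x,y)=\det\begin{bmatrix}1+2x+y&x-y&0\\1+4x-y&1+x&-x-y\\0&1+3x&1+3x\end{bmatrix}.
\]
\end{exm}

\section{Norm of the representation}\label{sec:norm}

For a square matrix $X$ let $\widehat X$ have the entries $\rho^{i-j}X_{ij}$, where $\rho=1/32$. The map $X\mapsto\widehat X$ is a diagonal similarity, and $\widehat{X^\flat}=\rho^{-1}(\widehat X)^\flat$.

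\begin{lem}\label{lem:W}
In Algorithm \ref{alg:main} we have $\|\widehat W-I\|\le2/5$, and hence $\|\widehat T\|\le7/3$.
\end{lem}
\begin{pf}
The entries of $G$ converge for $0<|x|<1$. By \eqref{eq:rec}, those of $H$ converge for $|x|<1$. On the circle $|x|=1/7$, the bounds \eqref{eq:est} give $|E_i/E_j|\le\ee^{2/3}$ and $|\rho u_j/x|\le1/4$. The entries on the $d$th subdiagonal of $\widehat G$ therefore have modulus at most $\ee^{2/3}4^{-d}/\prod_{k=1}^d|1-q^k|$. We add the norms of the subdiagonals and apply Lemma \ref{lem:q} with $t=1/4$ to obtain
\[
\|\widehat G(x)-I\|\le\ee^{2/3}(\ee^{5/27}-1)<2/5\qquad\text{for }|x|=1/7.
\]
Let $a$ be a constant row vector of length $1$ and let $h=a\widehat H$. From $HG=V$ we get
\[
h(\widehat G-I)=a(\widehat V-I)-(h-a).
\]
The first term on the right has no positive powers of $x$ and its constant term is $a(\widehat W-I)$. The second has only positive powers. If $\|\cdot\|_2$ is the mean square norm on the circle, Parseval's identity yields
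\[
\|a(\widehat W-I)\|^2+\|h-a\|_2^2\le\|h(\widehat G-I)\|_2^2\le\tfrac4{25}\|h\|_2^2=\tfrac4{25}\big(1+\|h-a\|_2^2\big).
\]
Hence $\|a(\widehat W-I)\|\le2/5$. Since $\Omega$ is unitary, $\|\widehat T\|\le\|\widehat W\|\,\|\widehat W^{-1}\|\le\frac75\cdot\frac53$. \qed
\end{pf}

\begin{pfa}
The matrix $A_0$ is unit lower triangular. So the output of Algorithm \ref{alg:main} is lower Hessenberg, and it represents $p$ by Theorem \ref{thm:det}. The cost was counted in Remark \ref{rem:cost}. It remains to bound $B=\sigma\widehat A_0^{-1}\widehat B_0$ and $C=\sigma\widehat A_0^{-1}\widehat C_0$.

Since $|v|\le2$ in the unit disk, Cauchy's estimate gives $|c_i|\le2^i$. Hence
\[
\rho^{-1}\Big(\sum_{i=1}^n\rho^{2i}|c_i|^2\Big)^{1/2}\le\frac2{\sqrt{1-4\rho^2}}<2.01 .
\]
By \eqref{eq:ABC} and Lemma \ref{lem:W}, $\|\widehat B_0\|\le32\cdot\frac73+2.01$ and $\|\widehat C_0\|\le32+2.01$.

For $|s|<1/31$ and $|y|=1/30$ we have $|sv(y)|<|y|$. By Rouch\'e's theorem, $y=sv(y)$ has exactly one solution with $|y|<1/30$, and it is simple. It is holomorphic in $s$ and thus equals $\tau(s)$. By \eqref{eq:est}, the function $\chi(s):=s/\tau(s)=1/v(\tau(s))$ is bounded by $30/29$ for $|s|<1/31$. The matrix $\widehat A_0^{-1}$ is lower triangular Toeplitz with symbol $\chi(\rho s)$. It is a compression of multiplication by this function on the Hardy space of the unit disk, so $\|\widehat A_0^{-1}\|\le30/29$. Therefore
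\[
\|B\|\le\tfrac{30}{29}\cdot76.68\,\sigma<80\,\sigma,\qquad\|C\|\le\tfrac{30}{29}\cdot34.01\,\sigma<36\,\sigma,
\]
and $\sigma\le1/r(p)$. \qed
\end{pfa}

\begin{rem}\rm
By \eqref{eq:lower}, the value of $\|B\|+\|C\|$ is within a factor $116$ of the infimum over all orders. For $p=(1-x)(1-y)$, both $B$ and $C$ must have the eigenvalue $-1$. The best constant $K$ in a general bound $\|B\|+\|C\|\le K/r(p)$ for order $n$ thus lies between $2$ and $116$.
\end{rem}

\section{Well-conditioned symmetric representations}\label{sec:sym}

We use the following facts from \cite[Chapters I and II]{Fay}. Let ${\cal C}$ be a compact Riemann surface of genus $g\ge1$ with period matrix ${\cal B}={\cal X}+\ii{\cal Y}$. For a characteristic $\delta=(a,b)\in\{0,\frac12\}^{2g}$ and $w\in\CC^g$ let
\begin{align*}
\theta_\delta(w)&:=\sum_{m\in\ZZ^g+a}\exp\big(\pi\ii\,m^T{\cal B}m+2\pi\ii\,m^T(w+b)\big),\\
\gamma(w)&:=\exp\big(-2\pi({\rm Im}\,w)^T{\cal Y}^{-1}{\rm Im}\,w\big).
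\end{align*}
For $P,Q\in{\cal C}$ let $P-Q\in\CC^g$ be the integral of the normalized holomorphic differentials from $Q$ to $P$. The prime form ${\cal E}(P,Q)$ is a multivalued holomorphic form of weight $-\frac12$ in each variable. It vanishes only for $P=Q$, where it is asymptotic to $t(P)-t(Q)$ in a local coordinate $t$. Once coordinates at $P$ and $Q$ are chosen,
\[
{\cal N}(P,Q):=|{\cal E}(P,Q)|\,\gamma(P-Q)^{1/2}
\]
is single-valued and symmetric. If $\theta_\delta(0)\ne0$, then the Szeg\H{o} kernel
\[
{\cal S}_\delta(P,Q):=\frac{\theta_\delta(P-Q)}{\theta_\delta(0)\,{\cal E}(P,Q)}
\]
is, in each variable, a meromorphic section of a square root of the canonical bundle. Its only pole is a simple one at $P=Q$, with residue $\pm1$.

\begin{lem}\label{lem:szego}
Choose $\delta$ at random with probability proportional to $|\theta_\delta(0)|^2$. If $P$ and $Q$ are the centers of disjoint coordinate disks of radii $r_P$ and $r_Q$, then in these coordinates
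\[
\EE\,|{\cal S}_\delta(P,Q)|^2\le\frac1{r_Pr_Q}.
\]
\end{lem}
\begin{pf}
Let $\Theta(w)=\gamma(w)\sum_\delta|\theta_\delta(w)|^2$ and write $w=\xi+{\cal B}\eta$ with $\xi,\eta\in\RR^g$. Then
\[
\gamma(w)|\theta_\delta(w)|^2=\Big|\sum_{m\in\ZZ^g+a}\exp\big(\pi\ii(m+\eta)^T{\cal B}(m+\eta)+2\pi\ii\,m^T(\xi+b)\big)\Big|^2 .
\]
When we expand the square and sum over $b$, only pairs $m,m'$ with $m-m'\in2\ZZ^g$ remain. Setting $m=l+k$ and $m'=l-k$, and summing over $a$, we get
\[
\Theta(w)=2^g\sum_{k\in\ZZ^g}\ee^{-2\pi k^T{\cal Y}k+4\pi\ii k^T\xi}\sum_{l\in\frac12\ZZ^g}\phi_k(l+\eta),\qquad
\phi_k(s):=\ee^{-2\pi s^T{\cal Y}s+4\pi\ii s^T{\cal X}k}.
\]
The Fourier transform of $\phi_k$ is a translated Gaussian and so is positive. By Poisson summation, $\Theta$ is a Fourier series in $(\xi,\eta)$ with nonnegative coefficients. Hence $\Theta(w)\le\Theta(0)$. In particular $\Theta(0)>0$, so the distribution of $\delta$ is well defined, and
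\[
\EE\,|{\cal S}_\delta(P,Q)|^2\le\frac{\Theta(P-Q)}{\Theta(0)\,{\cal N}(P,Q)^2}\le\frac1{{\cal N}(P,Q)^2}.
\]

It remains to show that ${\cal N}(P,Q)^2\ge r_Pr_Q$. On the sphere this is Lavrentiev's inequality, and we follow the classical proof by Dirichlet integrals, cf.\ \cite{Nehari}. The function $U(R)=\log({\cal N}(R,P)/{\cal N}(R,Q))$ does not depend on the coordinate at $R$. It is harmonic on ${\cal C}\setminus\{P,Q\}$, because the quadratic terms coming from $\gamma$ cancel. In the given coordinates,
\[
U=\pm\big(\log|t|-\log{\cal N}(P,Q)\big)+{\cal O}(|t|),
\]
with the upper sign at $P$ and the lower sign at $Q$. By Green's formula, the Dirichlet integral of $U$ outside the two disks $|t|<\epsilon$ is $4\pi\log({\cal N}(P,Q)/\epsilon)+o(1)$. The flux of $U$ through each circle $|t|={\rm const}$ is $\pm2\pi$. By the Cauchy--Schwarz inequality, the annuli $\epsilon<|t|<r_P$ and $\epsilon<|t|<r_Q$ together contribute at least $2\pi\log(r_Pr_Q/\epsilon^2)$. Letting $\epsilon\to0$ completes the proof. \qed
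\end{pf}

\begin{pfb}
Since $\kappa$ is invariant under scaling, it suffices to find, for each ternary form $F$ of degree $n$ with $\|F\|_S=1$, a symmetric linear pencil $M$ of order $n$ with
\begin{equation}\label{eq:goal}
\det M=F,\qquad\|M\|_S\le360\,n^5,\qquad\|\adj M\|_S\le82\,n^7.
\end{equation}
This claim is invariant under unitary changes of variables and under multiplication of $F$ by a unimodular constant. It is trivial for $n=1$. For $n=2$, Takagi's factorization reduces $F$ to $z^2-a^2x^2-b^2y^2$ with $0\le a,b\le1$, and we take $M=\big[\begin{smallmatrix}z+ax&by\\by&z-ax\end{smallmatrix}\big]$. Let $n\ge3$. By compactness, the forms for which \eqref{eq:goal} can be satisfied form a closed set. We may thus assume that the curve ${\cal C}=\{F=0\}$ is smooth, and also that $F(0,0,1)=1$.

The map $\lambda=y/x$ from ${\cal C}$ to the Riemann sphere has degree $n$ and at most $n(n-1)$ branch values. Let $d\nu=dA/(\pi(1+|\lambda|^2)^2)$ be the normalized spherical measure, where $dA$ is the plane area. The disk $|\lambda|<1/n$ has measure $1/(n^2+1)$. After a random unitary change of $(x,y)$, with positive probability no branch value lies in this disk or at $\infty$. We fix such coordinates and denote the points over $\lambda=0$ by $Q_1,\ldots,Q_n$.

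\emph{The pencil.} For $\theta_\delta(0)\ne0$ consider the column vector
\[
o(P):=\big(\lambda(P)\,{\cal S}_\delta(P,Q_i)\big)_{i=1}^n,
\]
computed in the coordinate $\lambda$ with a fixed choice of $\sqrt{d\lambda}$ at each $Q_i$. It is defined up to sign, and $o(Q_i)$ is the $i$th unit vector up to sign. The entries of $oo^Td\lambda$ are meromorphic differentials on ${\cal C}$. They are holomorphic over finite $\lambda$ and have at most double poles over $\infty$, so $oo^T$ is bounded there. The function $\mu=z/x$ is holomorphic over finite $\lambda$ and is ${\cal O}(|\lambda|)$ over $\infty$. As the trace of a holomorphic differential is holomorphic, the following sums over the fiber are entire functions of $\lambda$, and Liouville's theorem gives
\[
\sum_{\lambda(P)=\lambda}o(P)o(P)^T=I,\qquad\sum_{\lambda(P)=\lambda}\mu(P)\,o(P)o(P)^T=N_0+\lambda N_1
\]
with constant symmetric matrices $N_0$ and $N_1$. Let $M:=zI-xN_0-yN_1$. For generic $(x,y)$, let $P_1,\ldots,P_n$ be the points over $y/x$, let $z_j=x\mu(P_j)$, and let $O$ be the matrix with columns $o(P_j)$. Then $F=\prod_j(z-z_j)$, $OO^T=I$, and
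\begin{equation}\label{eq:spec}
M=O\diag(z-z_j)\,O^T,\qquad\det M=F,\qquad\adj M=O\diag\Big(\frac F{z-z_j}\Big)O^T.
\end{equation}

\emph{The choice of $\delta$.} Let $\Phi(\lambda)=\sum_j\|o(P_j)\|^2$. Let $\Sigma$ consist of $0$ and the branch values, so that $|\Sigma|\le n^2$, and let $d(\lambda)$ be the distance from $\lambda$ to $\Sigma$. For $\lambda\notin\Sigma$, the open disk about $\lambda$ of radius $d(\lambda)/2$ and the open disk about $0$ of radius $\min(1/n,|\lambda|/2)$ are disjoint and contain no branch value. They lift to disjoint coordinate disks about $P_j$ and $Q_i$. By Lemma \ref{lem:szego},
\[
\EE\,\Phi(\lambda)\le n^2|\lambda|^2\,\frac{2\max(n,2/|\lambda|)}{d(\lambda)}\le\frac{2n^3(1+|\lambda|^2)}{d(\lambda)}.
\]
Treating the sets $d\ge R/n$ and $d<R/n$ separately, we get
\[
\int_{|\lambda|\le R}\frac{dA}{d(\lambda)}\le\pi R^2\cdot\frac nR+n^2\cdot\frac{2\pi R}n=3\pi nR .
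\]
Summation over the unit disk and the annuli $2^{k-1}<|\lambda|\le2^k$ now gives
\[
\EE\int\Phi\,d\nu\le\frac{2n^3}\pi\cdot3\pi n\Big(1+\sum_{k\ge1}4^{1-k}2^k\Big)=30\,n^4 .
\]
We fix $\delta$ such that $\int\Phi\,d\nu\le30n^4$.

\emph{The bounds.} If $a,b\in\CC^3$ are unit vectors and $F(a+s_0b)=0$, then $|F(a)|\le\ee n|s_0|$. This is trivial for $|s_0|\ge1/n$. Otherwise it follows from the Schwarz lemma, since $|F(a+sb)|\le(1+1/n)^n<\ee$ for $|s|\le1/n$. We apply this once with $a=(0,0,1)$ and $b$ parallel to $(x,y,0)$, and once with $a=(x,y,z)$ and $b=(0,0,1)$. On the unit sphere we obtain $|z_j|\le\ee n$ and $|F/(z-z_j)|\le\ee n$. By \eqref{eq:spec}, almost everywhere on the sphere,
\[
\|M\|\le4n\,\Phi(y/x),\qquad\|\adj M\|\le\ee n\,\Phi(y/x).
\]
The map $y/x$ carries the uniform probability measure $db$ on the sphere to $\nu$. The means of $\|M\|$ and $\|\adj M\|$ are therefore at most $120n^5$ and $82n^5$. Finally, a matrix $X$ of ternary forms of degree $k$ satisfies the reproducing formula $X(a)=\binom{k+2}2\int X(b)\langle a,b\rangle^k\,db$. Hence $\|X\|_S$ is at most $\binom{k+2}2$ times the mean of $\|X\|$. The cases $k=1$ and $k=n-1$ give \eqref{eq:goal}. \qed
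\end{pfb}

\section{Conclusions}\label{sec:conc}

A minimal determinantal representation of any bivariate polynomial can be computed from its roots on fixed lines, with no square-free factorization and no random change of variables. Under the normalization $p(0,0)=1$ and $A=I$, insisting on the minimal order costs at most an absolute constant in the norm. Moreover, neither minimality nor symmetry forces more than polynomial growth of $\kappa$.

Our analysis of Algorithm \ref{alg:main} assumes exact arithmetic. We have not bounded its rounding errors or the value of $\kappa$ for its output, and we have not tested it in floating point. It remains open whether a representation with polynomially bounded $\kappa$ can be computed efficiently for every polynomial. We have made no attempt to optimize the constant $116$ or the exponent $12$.

\end{document}
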